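# Nonlinear Boundary Value Control Problems with the Least Number of Control Parameters

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We study Carathéodory control systems in $\mathbb R^n$ whose trajectories stay bounded for bounded data and which can approximately reproduce, in short time, the flows of a transitive family of complete smooth vector fields. Given an initial state, a compact set of targets and a bounded set of additive perturbations of the control, we construct one affine space of controls, of dimension at most $n$, with which every target is reached under every perturbation. For these problems the homotopy bounds and the degree condition in Nistri's existence theorem are therefore unnecessary, provided that the control space may be chosen and may be affine. In general its dimension cannot be lowered and it cannot be taken linear. For boundary operators made of initial conditions and of conditions away from the initial time, we extend Nistri's theorem by requiring its hypotheses only of a reduced problem.*

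## 1. – Introduction.

We are concerned with control processes of the form

$$\dot x(t)=f(t,x(t),u(t))\qquad\text{for almost all (a.a.) }t\in[0,1],\tag{1}$$

where $x\in AC([0,1],\mathbb R^n)$ and $u\in L^r([0,1],\mathbb R^m)$, $1\le r\le\infty$. Let $r'$ be the conjugate exponent and $U_M$ the set of controls of norm at most $M$. We always assume that

$(f_1)$ $f$ is measurable in $t$ and, for a.a. $t$, continuous in $(x,u)$;

$(f_2)$ for every compact $K\subset\mathbb R^n$ there are $\alpha\in L^1$, $\gamma\in L^{r'}$ such that $|f(t,x,u)|\le\alpha(t)+\gamma(t)|u|$ for a.a. $t$, all $x\in K$ and all $u$;

$(f_3)$ for every compact $K$ and every $M$, the solutions of (1) on subintervals of $[0,1]$ which have control in $U_M$ and meet $K$ are uniformly bounded.

The condition $|f|\le\alpha(t)+\beta(t)|x|+\gamma(t)|u|$, $\beta\in L^1$, used in [10] implies $(f_2)$ and $(f_3)$. Solutions of Cauchy problems exist on all of $[0,1]$, but need not be unique.

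Given an operator $l$ with values in $\mathbb R^k$, $k>n$, and a point $w\in\mathbb R^k$, consider the boundary value control problem

$$\dot x=f(t,x,u),\qquad l(x,u)=w.\tag{2}$$

The initial state supplies $n$ unknowns, so the natural number of control parameters is $d=k-n$. Continuing [3] and [9], Nistri [10, Theorem 1] gave conditions under which this number suffices. Let $E_d$ be spanned by the first $d$ elements of a Schauder basis of $C([0,1],\mathbb R^m)$, and call *tails* the finite combinations of the other elements. Let $f$ satisfy the growth condition just mentioned, let $l$ be continuous and bounded on bounded sets, and let $w=0$. The hypotheses are:

(i) the solutions of $\dot x=\lambda f(t,x,u)$, $l(x,u)=0$, with $u\in E_d$ and $\lambda\in[0,1]$, satisfy a priori bounds $|x|_C<L$, $|u|_{L^r}<M$;

(ii) the restriction of $l$ to constant states and controls in $E_d$ has nonzero degree;

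(iii) for $\lambda=1$ the same bounds hold for $x$ and the $E_d$-component of $u$, when $u$ has the same tail as some finite combination of basis elements lying in $U_M$.

Then, for every such tail $\tilde u$, problem (2) has a solution with $u\in\tilde u+E_d$.

Many controllable systems violate these hypotheses (see Example 1). Geometric control theory (see [4], [2]) does without them and gives $n$-parameter families of controls which stably reach a neighbourhood of one target. Covering a compact set by such neighbourhoods yields a finite-dimensional space, but its dimension depends on the covering. The closest result known to us with a bound on the dimension is due to Lerario, Rizzi and Tiberio [7, Proposition K]: in a Carnot group of dimension $n$, every point is reached from the identity with controls in one linear space of dimension $n+1$. In that setting dilations reduce the question to a neighbourhood of a single point.

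We address the following

**Problem.** Solve (2) with $d$ control parameters, for a whole bounded set of tails, without assuming (i)–(iii).

Our plan is this. In Section 2 we introduce the *available* vector fields, whose flows the system can approximately reproduce in short time. If they are transitive, Theorem 1 solves the problem for two-point conditions, with a fixed initial state and any compact set of targets. No homogeneity, Lie rank condition or uniqueness of trajectories is needed. Theorem 2 treats more general boundary operators, and Theorem 3 gives a test for availability. In contrast with [10], the control space is affine and is constructed from the data. For a system without nonzero available fields we add nothing to [10].

Section 3 contains the main step: the flows of any transitive family can be composed, with times depending affinely on only $n$ parameters, so as to cover a given compact set with local degree $\pm1$ (Theorem 4). In Section 4 we give examples and show that Theorem 1 is sharp.

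Vector fields are of class $C^\infty$, and $e^{sX}$ is the flow of $X$. A family of complete fields is *transitive* if the group generated by their flows acts transitively. By the Chow–Rashevskii theorem this holds for bracket generating families. We write $\deg$ for the Brouwer degree and $C_c^\infty(J)$ for the smooth controls with compact support in an open interval $J$.

## 2. – Solvability of problem (2) with $d$ control parameters.

DEFINITION. – A complete vector field $X$ on $\mathbb R^n$ is *available* for (1) if the following holds. For every $t_0\in[0,1)$, every compact $K$ and all $S,M,\varepsilon>0$, there are $t_1\in(t_0,1)$ with $t_1-t_0<\varepsilon$, and $a,c\in C_c^\infty(t_0,t_1)$, such that

$$|x(t_1)-e^{sX}x(t_0)|\le\varepsilon$$

whenever $|s|\le S$, $\tilde u\in U_M$, and $x$ solves (1) with control $\tilde u+a+sc$ and $x(t_0)\in K$.

Our main result is the following.

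THEOREM 1. – *Assume that the available fields are transitive on $\mathbb R^n$. Let $x_0\in\mathbb R^n$, let $D\subset\mathbb R^n$ be compact and let $M>0$. Then there are $v_0,\dots,v_n\in C_c^\infty(0,1)$ and $R>0$ such that, for every $w\in D$ and every $\tilde u\in U_M$, the problem*

$$\dot x=f\Big(t,x,\tilde u+v_0+\sum_{i=1}^n b_iv_i\Big),\qquad x(0)=x_0,\quad x(1)=w,$$

*has a solution for some $b\in[-R,R]^n$.*

Here $k=2n$, so that $n=d$. We prove a more general statement. Let $0\le h\le\min(n,d)$, write $x=(y,z)\in\mathbb R^{n-h}\times\mathbb R^h$, and suppose that

$$l(x,u)=(z(0),l_1(x,u)),\qquad l_1(x,u)\in\mathbb R^{k-h}.$$

The *reduced problem* consists of (1) and the condition $l_1(x,u)=w_1$ alone.

THEOREM 2. – *Let $z_0\in\mathbb R^h$, $D\subset\mathbb R^{k-h}$, and let $\mathcal T$ be a bounded set of controls. Assume that*

(a) *the available fields of the form $(0,X(z))$ are transitive on $\mathbb R^h$;*

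(b) *if $h>0$, then $l_1(x,u)$ depends only on the restriction of $(x,u)$ to some interval $[\delta,1]$, $0<\delta<1$;*

(c) *there are $\rho>0$ and a linear space $E$ of controls, $\dim E\le d-h$, such that for all $\tilde u\in\mathcal T$, $w_1\in D$ the reduced problem has a solution with $u\in(\tilde u+E)\cap U_\rho$ and $|x|_C\le\rho$.*

*Then there are $R>0$ and $v_0,\dots,v_h\in C_c^\infty(0,1)$, with $v_0=0$ if $h=0$, such that for all $\tilde u\in\mathcal T$, $w_1\in D$ problem (2) with $w=(z_0,w_1)$ has a solution with*

$$u\in\tilde u+v_0+\sum_{i=1}^h b_iv_i+E\qquad\text{for some }b\in[-R,R]^h.$$

PROOF. – We may suppose $h>0$. Apply Theorem 4 below in $\mathbb R^h$, to the point $z_0$ and the closed ball of radius $\rho$. We obtain available fields $X_1,\dots,X_N$ of the form in (a) and affine functions $\ell_j$ on $\mathbb R^h$. Put

$$\Phi_j(y,b)=e^{\ell_j(b)X_j}\cdots e^{\ell_1(b)X_1}(y,z_0),\qquad 0\le j\le N.$$

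The map $\Phi_N$ is the product of the identity of $\mathbb R^{n-h}$ with the map of Theorem 4. Hence, at each point of the closed ball $B_\rho\subset\mathbb R^n$, it has degree $\pm1$ on some bounded open set. The degree is stable under small changes of the map and of the point. By compactness there are a cube $P=[-R,R]^n$ and $\eta>0$ such that

$$F(P)\supset B_\rho\quad\text{for every continuous }F:P\to\mathbb R^n\text{ with }|F-\Phi_N|\le\eta.\tag{3}$$

Let $K$ be a closed ball containing all points within distance 1 of the sets $\Phi_j(P)$. Let $S>0$ bound all $|\ell_j|$ on $[-R,R]^h$, and let $\Lambda\ge1$ be a Lipschitz constant on $K$ for all $e^{sX_j}$, $|s|\le S$. Choose $\varepsilon>0$ with $N\Lambda^N\varepsilon<\min(\eta/2,\delta)$.

Apply the Definition successively to $X_1,\dots,X_N$, with $M=\rho$. This gives times $0=t_0<\dots<t_N=\tau<\delta$ and controls $a_j,c_j\in C_c^\infty(t_{j-1},t_j)$. Define the $v_i$ by

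$$u_b:=\sum_{j=1}^N\big(a_j+\ell_j(b)c_j\big)=v_0+\sum_{i=1}^h b_iv_i.$$

Let $\bar u\in U_\rho$, $(y,b)\in P$, and let $x$ be any solution of

$$\dot x=f(t,x,\bar u+u_b),\qquad x(0)=(y,z_0).\tag{4}$$

By induction, $|x(t_j)-\Phi_j(y,b)|\le j\Lambda^j\varepsilon$ and $x(t_j)\in K$. In particular

$$|x(\tau)-\Phi_N(y,b)|<\eta/2.\tag{5}$$

Now fix $\tilde u$, $w_1$, and let $(\bar x,\bar u)$ be a solution given by (c). Since (4) may have several solutions, we use Tonelli's approximations. By $(f_3)$, the solutions of (4) with $(y,b)\in P$ stay in a fixed ball. Compose $f$, in the variable $x$, with the radial retraction onto a larger ball. The resulting function $\hat f$ gives the same solutions of (4). For $\nu\in\mathbb N$ put $x_\nu(t)=(y,z_0)$ for $t\le0$, and

$$x_\nu(t)=(y,z_0)+\int_0^t\hat f\big(s,x_\nu(s-1/\nu),\bar u(s)+u_b(s)\big)\,ds,\qquad 0\le t\le\tau.$$

By $(f_2)$ the integrands have a common integrable bound. Dominated convergence, applied on consecutive intervals of length $1/\nu$, shows that $F_\nu(y,b)=x_\nu(\tau)$ is continuous.

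If $\nu\to\infty$ and $(y_\nu,b_\nu)\to(y,b)$ in $P$, then by Ascoli's theorem and dominated convergence a subsequence of the corresponding $x_\nu$ converges uniformly to a solution of (4). Together with (5), this implies $|F_\nu-\Phi_N|\le\eta$ on $P$ for all large $\nu$. By (3) we can choose $(y_\nu,b_\nu)\in P$ with $F_\nu(y_\nu,b_\nu)=\bar x(\tau)$. Passing to a subsequence, we find a solution of (4) with $x(\tau)=\bar x(\tau)$.

Continue it by $\bar x$ on $[\tau,1]$, where $u_b=0$. Then $z(0)=z_0$, and $l_1(x,\bar u+u_b)=w_1$ by (b). ■

PROOF OF THEOREM 1. – Apply Theorem 2 with $h=n$, $l_1(x,u)=x(1)$, $\mathcal T=U_M$ and $E=\{0\}$. The reduced problem is a backward Cauchy problem, so (c) follows from $(f_1)$–$(f_3)$. ■

REMARK 1. – If $h<d$ and the reduced problem satisfies the hypotheses of [10, Theorem 1], then (c) holds with $E=E_{d-h}$, $D=\{0\}$ and the tails in $U_M$. Thus Theorem 2 removes $h$ equations and $h$ unknowns from (i)–(iii). For $h=0$ one is back to Nistri's theorem, while in Theorem 1 nothing remains of (i)–(iii).

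For multipoint conditions only the obvious necessary condition survives.

COROLLARY. – *Assume that the available fields are transitive on $\mathbb R^n$. Let $l(x,u)=\psi(x(t_0),\dots,x(t_j))$, where $0\le t_0<\dots<t_j\le1$, $j\ge1$, $k=(j+1)n$, and $\psi:\mathbb R^k\to\mathbb R^k$ is any map. If $w\in\psi(\mathbb R^k)$, then for every $M$ there is an affine space $\mathcal A$ of smooth controls, $\dim\mathcal A\le d$, such that (2) is solvable in $\tilde u+\mathcal A$ for all $\tilde u\in U_M$.*

PROOF. – Choose a point of $\psi^{-1}(w)$, and join its consecutive components by applying Theorem 1 on each interval $[t_{i-1},t_i]$. This uses $jn=d$ parameters. Then extend the solution to $[0,1]$. ■

To recognize available fields we use the saturation technique of Jurdjevic and Kupka [5], in a form which keeps the control affine in $s$.

THEOREM 3. – *Let $r>1$, let $Y$ be a complete vector field, and let $\xi\in\mathbb R^n$, $v\in\mathbb R^m$. Suppose that either $\xi=0$, or $v=0$ and the constant field $\xi$ is available. Suppose also that for every compact $K$ and $\eta>0$ there are nonnegative $\alpha\in L^1$, $\gamma\in L^{r'}$ such that, for a.a. $t$,*

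$$|f(t,x+s\xi,u+sv)-sY(x)|\le\alpha(t)+\gamma(t)|u|+\eta|s|\tag{6}$$

*for all $x\in K$, $u\in\mathbb R^m$, $s\in\mathbb R$. Then $Y$ is available.*

PROOF. – Fix $t_0,K,S,M$ and $\varepsilon<1-t_0$. Let $K'$ be a closed ball containing all points within distance 1 of the points $e^{sY}x$, $x\in K$, $|s|\le S$. Let $\Lambda$ be a Lipschitz constant of $Y$ on $K'$, and put $\varepsilon'=\varepsilon e^{-\Lambda S}/3$. Take $\alpha,\gamma$ corresponding to $K'$ and $\eta=\varepsilon'/(2S)$. Since $r'<\infty$, there is $\mu\in(0,\varepsilon')$ such that $\int_J(\alpha+\gamma|\tilde u|)\le\varepsilon'/2$ for all intervals $J$ of length $\mu$ and all $\tilde u\in U_M$.

Let $\varphi\ge0$ have integral 1 on such an interval, and let $|s|\le S$. Suppose that an absolutely continuous arc $y$ on $J$ starts within $\varepsilon'$ of $\bar x\in K$ and satisfies, while it lies in $K'$,

$$|\dot y-s\varphi Y(y)|\le\alpha+\gamma|\tilde u|+\eta S\varphi.$$

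By Gronwall's lemma it stays in $K'$ and ends within $2\varepsilon'e^{\Lambda S}=2\varepsilon/3$ of $e^{sY}\bar x$.

If $\xi=0$, take $J=[t_0,t_0+\mu]$, a smooth $\varphi$ supported in its interior, $a=0$ and $c=\varphi v$. By (6) the preceding estimate applies to $y=x$.

If $v=0$, we proceed in three stages. First use the availability of $\xi$ to translate the state by $s\xi/\mu$, with error at most $\varepsilon'$ and in time less than $\varepsilon'$. Then apply $\tilde u$ alone for a time $\mu$. By (6) the estimate applies to $y=x-s\xi/\mu$, with $\varphi=1/\mu$ and $\bar x=x(t_0)$. Finally translate by $-s\xi/\mu$ in the same way, starting from the compact set $K'+[-S/\mu,S/\mu]\xi$. The added control is affine in $s$, the total time is less than $\varepsilon$, and the total error is at most $\varepsilon$. ■

REMARK 2. – Taking $M=\rho+1$ in the proof of Theorem 2, we may replace the $v_i$ by any sufficiently close functions supported in $[0,\tau]$, because the difference can be absorbed in $\bar u$ in (4)–(5). In particular they can be finite combinations of the piecewise linear basis used in [10].

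REMARK 3. – Suppose that the time-reversed system also satisfies the hypothesis of Theorem 1, as happens whenever that hypothesis is verified by Theorem 3 alone. Applying Theorem 1 forward and backward from $x(1/2)=0$, we see that $2n$ parameters suffice for all pairs $(x(0),x(1))$ in a compact set. We do not know whether $n$ suffice. Nor do we know whether, in general, one finite-dimensional space serves all targets in $\mathbb R^n$.

## 3. – Compositions of flows depending on $n$ parameters.

This section does not involve system (1), and its notation is independent of that of Section 2. Let $\mathcal X$ be a transitive family of complete vector fields on $\mathbb R^n$, and $\Gamma$ the group generated by their flows. A *word* in a vector variable $b$ is a map

$$W(b)=e^{\ell_N(b)X_N}\cdots e^{\ell_1(b)X_1}\in\Gamma,$$

where $X_j\in\mathcal X$ and the $\ell_j$ are affine real functions. Elements of $\Gamma$ are constant words. Products, inverses and affine substitutions of words are words.

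THEOREM 4. – *Let $x_0\in\mathbb R^n$ and let $D\subset\mathbb R^n$ be compact. There is a word $W$ in $n$ variables such that $\Phi(b)=W(b)x_0$ has the following property: for every $w\in D$ there is a bounded open set $\Omega\subset\mathbb R^n$ with $w\notin\Phi(\partial\Omega)$ and $\deg(\Phi,\Omega,w)=\pm1$.*

Iterated commutators allow us to prescribe a word at finitely many values of a parameter. This device is familiar from group theory [8] and, with Lie brackets, from ensemble control [6]. As observed in [1, Section 1.3], interpolation gives no information between the nodes. We overcome this by using one parameter for a curve through a fine net, and others for the faces of a small box around the target. Whatever the curve does between the nodes, it must cross a face.

Write $[g,h]=ghg^{-1}h^{-1}$, and $g_*Y$ for the push-forward of a field $Y$. The *velocity* of a word $c(s)$ in one variable is the field $\dot c(s)$ defined by $\partial_s(c(s)x)=\dot c(s)(c(s)x)$. The velocity of a product $ac$ is $\dot a+a_*\dot c$.

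An *elementary word of depth $p\ge0$* is a word

$$c(s)=[g_p,[g_{p-1},\dots,[g_1,e^{sY}]\dots]],\qquad Y=(g_0)_*X,\quad g_i\in\Gamma,\quad X\in\mathcal X.\tag{7}$$

Note that $c(0)=\mathrm{id}$. Let $\Gamma_p$ be the group generated by the values of these words, $\mathfrak h_p$ the real span of their velocities $\dot c(0)$, and $T_p(x)=\{Y(x):Y\in\mathfrak h_p\}$. Conjugation preserves the form (7). Hence $\Gamma_p$ is normal in $\Gamma=\Gamma_0$, and $g_*\mathfrak h_p=\mathfrak h_p$ for $g\in\Gamma$.

We use the Frobenius theorem and the fact that a smooth map with values in a leaf is smooth for the manifold structure of the leaf [12, Theorems 1.60, 1.62, 1.64]. Leaves always carry this structure. Part $(\gamma)$ below is a variant of Sussmann's orbit theorem [11].

LEMMA 1. – *Let $c$ be an elementary word of depth $p$.*

$(\alpha)$ *$\mathfrak h_{p+1}\subset\mathfrak h_p$, and $g_*\dot c(s)-\dot c(0)\in\mathfrak h_{p+1}$ for all $g\in\Gamma$, $s\in\mathbb R$.*

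$(\beta)$ *$\Gamma_{p+1}\subset\Gamma_p$, the quotient $\Gamma_p/\Gamma_{p+1}$ is central in $\Gamma/\Gamma_{p+1}$, and $c(s+s')\equiv c(s)c(s')$ modulo $\Gamma_{p+1}$.*

$(\gamma)$ *$T_p$ is an involutive distribution of constant rank, and its leaves are the orbits of $\Gamma_p$.*

PROOF. – $(\alpha)$ The velocity of $a(s)=[g,c(s)]$ is

$$\dot a(s)=(g_*-1)\dot c(s)-(a(s)_*-1)\dot c(s).\tag{8}$$

Taking $s=0$, we see that $\mathfrak h_{p+1}$ is spanned by the fields $(g_*-1)Y$ with $g\in\Gamma$, $Y\in\mathfrak h_p$. In particular it lies in $\mathfrak h_p$, and it remains to prove that $\dot c(s)-\dot c(0)\in\mathfrak h_{p+1}$. This is clear for $p=0$. Assume it for $p$. The identity

$$[g,h]_*-1=\big((g_*-1)(h_*-1)-(h_*-1)(g_*-1)\big)g_*^{-1}h_*^{-1}$$

shows that the last term in (8) belongs to $\mathfrak h_{p+2}$. The first term equals $\dot a(0)$ modulo $\mathfrak h_{p+2}$. This completes the induction.

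$(\beta)$ The inclusion follows from normality. The generators of $\Gamma_p$ are central modulo $\Gamma_{p+1}$ by definition. The last assertion is clear for $p=0$. Since $[g,hh']=[g,h]\,h[g,h']h^{-1}$, the map $h\mapsto[g,h]$ induces a homomorphism $\Gamma_p/\Gamma_{p+1}\to\Gamma_{p+1}/\Gamma_{p+2}$. This gives the induction step.

$(\gamma)$ The transitive group $\Gamma$ preserves $T_p$, so the rank is constant. The flow of each field $g_*X$ lies in $\Gamma$, so the Lie bracket with this field preserves the sections of $T_p$. By linearity the same holds for every field in $\mathfrak h_0\supset\mathfrak h_p$. Since $\mathfrak h_p$ contains local frames of $T_p$, the distribution is involutive.

By $(\alpha)$ the curves $s\mapsto c(s)x$ are tangent to $T_p$, so each orbit of $\Gamma_p$ lies in a leaf. Choose elementary words $c_i$ of depth $p$ whose initial velocities form a basis of $T_p(x)$. The inverse function theorem, applied to $c_1(s_1)c_2(s_2)\cdots x$, shows that the orbits are open in the leaves. Leaves are connected, so each is one orbit. ■

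The ranks $n_p$ of the $T_p$ are nonincreasing, and $n_0=n$. Choose $\kappa$ such that $n_p$ has a constant value $q$ for $p\ge\kappa$. Put $L_p=\Gamma_px_0$ and $L=L_\kappa$. Then $\dim L=q$ and

$$\Gamma_px_0=L\qquad\text{for all }p\ge\kappa.\tag{9}$$

LEMMA 2. – *There is a word $\Psi$ in $n-q$ variables such that $\Theta(s,y)=\Psi(s)y$ is a local diffeomorphism of $\mathbb R^{n-q}\times L$ onto $\mathbb R^n$.*

PROOF. – Fix $p<\kappa$ and let $\nu=n_p-n_{p+1}$. Choose elementary words $c_1,\dots,c_\nu$ of depth $p$ whose initial velocities give a basis of $T_p/T_{p+1}$ at one point. By Lemma 1$(\alpha)$ and transitivity they do so at every point. Put $\Psi_p(s)=c_1(s_1)\cdots c_\nu(s_\nu)$.

Again by $(\alpha)$, the velocity of $\Psi_p$ with respect to $s_i$ equals $\dot c_i(0)$ modulo $\mathfrak h_{p+1}$. Moreover $\Psi_p(s)$ preserves $T_{p+1}$. Thus, for each leaf $L'\subset L_p$ of $T_{p+1}$, the map $(s,y)\mapsto\Psi_p(s)y$ is a local diffeomorphism of $\mathbb R^\nu\times L'$ into $L_p$.

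By $(\beta)$, the set $\Psi_p(\mathbb R^\nu)\Gamma_{p+1}$ is a group. Its orbits in $L_p$ are the images of these maps, hence are open. There is therefore only one orbit, and $\Psi_p(\mathbb R^\nu)L_{p+1}=L_p$. Take $\Psi=\Psi_0\cdots\Psi_{\kappa-1}$, with independent variables in the factors. ■

A *word of depth $p$* is a product of factors $c(\ell(\zeta))^{\pm1}$, with $c$ as in (7) and $\ell$ affine. Every element of $\Gamma_p$ is a constant word of depth $p$.

LEMMA 3. – *Let $B(\zeta)$ be a word of depth $p$, let $a\in\mathbb R$, and let $Z\subset\mathbb R\setminus\{a\}$ have at most $p/2$ points. There is a word $\hat B(\zeta,\theta)$ with values in $\Gamma_p$ such that*

$$\hat B(\zeta,a)=B(\zeta),\qquad \hat B(\zeta,\theta)x=x+O\big((\theta-a')^2\big)\quad\text{for each }a'\in Z,$$

*locally uniformly in $(\zeta,x)$. If the functions $\ell$ in $B$ are linear, then $\hat B(0,\theta)=\mathrm{id}$ for all $\theta$.*

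PROOF. – These properties pass to products and inverses, so it suffices to treat the word (7). Assign to each $a'\in Z$ two indices $i<i'$ in $\{1,\dots,p\}$, using disjoint pairs for different points. Write $g_i$ and $g_{i'}$ as products of flows and multiply all their times by $(\theta-a')/(a-a')$. For each $\theta$ the result is again of the form (7), and for $\theta=a$ it is $c$.

At $\theta=a'$, the $i$-th commutator and all later ones equal the identity. The $i'$-th is thus the commutator of two families which both equal the identity at $a'$, so its $\theta$-derivative vanishes there. Further commutators preserve this property. ■

PROOF OF THEOREM 4. – If $q=0$, take $W=\Psi$ and use Lemma 2. Otherwise, since $\Theta$ is open and onto, there is a compact set $Q\subset\mathbb R^{n-q}\times L$ with $\Theta(Q)\supset D$. Let $Q'$ be its projection on $L$.

**The case $q=1$.** Let $\pi:\mathbb R\to L$ be the universal covering. The words $C(\theta)$ with values in $\Gamma_\kappa$ and $C(0)=\mathrm{id}$ form a group. Each lifts to an isotopy $\tilde C(\theta)$ of $\mathbb R$ starting at the identity, and $C\mapsto\tilde C(1)$ is an action on $\mathbb R$. The words $\theta\mapsto c(s\theta)$, with $c$ elementary of depth $\kappa$ and $s$ small, show that its orbits are open. Hence the action is transitive.

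Choose $\alpha<\beta$ with $\pi((\alpha,\beta))\supset Q'$, then $g\in\Gamma_\kappa$ with $gx_0=\pi(\alpha)$, and $C$ with $\tilde C(1)\alpha=\beta$. For $W(s,\theta)=\Psi(s)C(\theta)g$ we have

$$\Phi(s,\theta)=\Theta\big(s,\pi(\varphi(\theta))\big),$$

where $\varphi(\theta)=\tilde C(\theta)\alpha$ runs continuously from $\alpha$ to $\beta$.

Let $w=\Theta(s_0,\pi(\xi))$ with $\alpha<\xi<\beta$. For small $\varepsilon$, some interval $[\theta_0,\theta_1]$ is mapped by $\varphi$ onto $[\xi-\varepsilon,\xi+\varepsilon]$, with $\varphi(\theta_0)=\xi-\varepsilon$ and $\varphi(\theta_1)=\xi+\varepsilon$. On $\Omega=\{|s-s_0|<\varepsilon\}\times(\theta_0,\theta_1)$, the map $\Phi$ is a map of degree 1 followed by a diffeomorphism. This proves the assertion.

**The case $q\ge2$.** We write $\|\cdot\|$ for the maximum norm. Put

$$N=2q\binom{2q}{q},\qquad p=\max(\kappa,2N).$$

*Step 1: a bounded number of frames.* We claim that some $2q$ fields $Y_1,\dots,Y_{2q}\in\mathfrak h_p$ span $T_yL$ at every $y\in Q'$. This follows from the usual general position argument. By compactness, finitely many fields $Y_1,\dots,Y_\mu$, $\mu\ge2q$, do so. If $\mu>2q$, the image of the smooth map

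$$T^*L\to\mathbb R^\mu,\qquad (y,\lambda)\mapsto\big(\lambda(Y_1(y)),\dots,\lambda(Y_\mu(y))\big),$$

has measure zero and is invariant under multiplication by scalars. It therefore omits some vector $(a_1,\dots,a_{\mu-1},1)$. No nonzero covector over $Q'$ then annihilates all the fields $Y_i-a_iY_\mu$, $i<\mu$. So $\mu$ can be lowered by one, and the claim follows.

Each $Y_i$ is the initial velocity of a product of words $c(\lambda s)$, with $c$ elementary of depth $p$ and $\lambda\in\mathbb R$. Hence for every $I=\{i_1<\dots<i_q\}\subset\{1,\dots,2q\}$ there is a word $B_I(\zeta)$, $\zeta\in\mathbb R^q$, of depth $p$ and with linear functions $\ell$, such that

$$B_I(\zeta)x=x+\sum_{j=1}^q\zeta_jY_{i_j}(x)+O(|\zeta|^2).$$

For $(s_0,y)\in Q$ put $w=\Theta(s_0,y)$ and

$$G(\sigma,\zeta)=B_I(\zeta)\Psi(s_0+\sigma)^{-1}w,\qquad A=DG(0,0).$$

Then $G(0,0)=y$. Differentiating $\Psi(s_0+\sigma)G(\sigma,0)=w$ and using Lemma 2, we find that $\partial_\sigma G(0,0)$ is injective with range complementary to $T_yL$. Thus $A$ is invertible for at least one $I$. Consequently, for some $\delta>0$, the compact sets $Q_I=\{(s_0,y)\in Q:|\det A|\ge\delta\}$ cover $Q$.

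For $(s_0,y)\in Q_I$ and $\varepsilon>0$ we use the coordinates

$$\chi(x)=\varepsilon^{-1}A^{-1}(x-y).$$

As $\varepsilon\to0$, the maps $(\sigma,\zeta)\mapsto\chi(G(\varepsilon\sigma,\varepsilon\zeta))$ tend to the identity in $C^1$ on the cube $\|(\sigma,\zeta)\|\le3$, uniformly over $Q_I$.

*Step 2: the faces.* Number the triples $(I,i,\pm)$, $1\le i\le q$, by $j=1,\dots,N$. For such a $j$ and $z\in\mathbb R^{q-1}$, let $\iota_j(z,\lambda)\in\mathbb R^q$ be obtained by inserting $\pm\lambda$ in $z$ at the $i$-th place. Let $\hat B_j$ be given by Lemma 3 for $B=B_I$, $a=j$ and $Z=\{1,\dots,N\}\setminus\{j\}$. Put $z^j=(j,0,\dots,0)\in\mathbb R^{q-1}$ and define the word

$$V(z)=\prod_{j=1}^N\hat B_j\big(\iota_j(z-z^j,\varepsilon),\,z_1\big).$$

At $z=z^j+\varepsilon\beta$, every factor except the $j$-th differs from the identity by $O(\varepsilon^2)$. Also $\hat B_j(\zeta,\theta)x-B_I(\zeta)x=O(|\zeta|\,|\theta-j|)$, because this smooth function vanishes for $\zeta=0$ and for $\theta=j$. Therefore, uniformly for bounded $x$ and $\beta$,

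$$V(z^j+\varepsilon\beta)x=B_I\big(\varepsilon\,\iota_j(\beta,1)\big)x+O(\varepsilon^2).$$

Choose two distinct points $y',y''\in L$. By this estimate and Step 1, we can fix $\varepsilon$ so small that the following hold for all $I$ and all $(s_0,y)\in Q_I$.

(A) The map $\zeta\mapsto B_I(\varepsilon\zeta)y$ is a diffeomorphism of $\{\|\zeta\|<3\}$ onto an open subset of $L$ which does not contain both $y'$ and $y''$, and

$$\|\chi(B_I(\varepsilon\zeta)y)-(0,\zeta)\|\le1/8.$$

(B) If $j$ corresponds to $(I,i,\pm)$ and $\|\sigma\|,\|\beta\|\le3$, then

$$\big\|\chi\big(V(z^j+\varepsilon\beta)\Psi(s_0+\varepsilon\sigma)^{-1}w\big)-\big(\sigma,\iota_j(\beta,1)\big)\big\|\le1/8.$$

*Step 3: the curve.* For $(s_0,y)\in Q_I$ let $O_I(y)=\{B_I(\varepsilon\zeta)y:\|\zeta\|<1/4\}$. The map $(\zeta,\bar y)\mapsto(B_I(\varepsilon\zeta)\bar y,\bar y)$, from $\mathbb R^q\times L$ to $L\times L$, is a local diffeomorphism at $(0,y)$. Thus $y\in O_I(\bar y)$ for all $\bar y$ near $y$. By compactness, some finite set $\{y_1,\dots,y_\nu\}\subset L$ meets all the sets $O_I(y)$. We include $y'$ and $y''$ in it.

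Let $p'=\max(\kappa,2\nu)$. By (9) there are $g_i\in\Gamma_{p'}$ with $g_ix_0=y_i$. Apply Lemma 3 to each constant word $g_i$, with $a=i$ and $Z=\{1,\dots,\nu\}\setminus\{i\}$, and let $C(\theta)$ be the product of the resulting words. Then $\omega(\theta)=C(\theta)x_0$ is a continuous curve in $L$ with $\omega(i)=y_i$. We define

$$W(s,z,\theta)=\Psi(s)V(z)^{-1}C(\theta).$$

This is a word in $(n-q)+(q-1)+1=n$ variables.

*Step 4: the degree.* Let $w\in D$, say $w=\Theta(s_0,y)$ with $(s_0,y)\in Q_I$. The curve $\omega$ meets $O_I(y)$ at some $\theta_0$, and it also visits a point outside the chart in (A). Follow it from $\theta_0$ towards that point until it first reaches $\|\zeta\|=2$. We obtain a compact interval $J$ with endpoints $\theta_0,\theta_1$, and a continuous function $\zeta$ on $J$, such that

$$\omega(\theta)=B_I(\varepsilon\zeta(\theta))y,\qquad\|\zeta(\theta)\|\le2,\qquad\|\zeta(\theta_0)\|<1/4,\qquad\zeta_i(\theta_1)=\pm2$$

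for some $i$ and some sign. Let $j$ correspond to this triple $(I,i,\pm)$. Let $\Omega$ be the interior of the box

$$\{b=(s,z,\theta)=(s_0+\varepsilon\sigma,\ z^j+\varepsilon\beta,\ \theta):\ \|\sigma\|,\|\beta\|\le3,\ \theta\in J\}.$$

Put $H(b)=V(z)\Psi(s)^{-1}$, so that $H(b)\Phi(b)=\omega(\theta)$, and consider

$$F(b)=\chi(H(b)w)-\chi(H(b)\Phi(b)).$$

By (A) and (B),

$$\big\|F(b)-\big(\sigma,\ \iota_j(\beta,1)-\zeta(\theta)\big)\big\|\le1/4.$$

Where a coordinate of $\sigma$ or $\beta$ equals $3$ or $-3$, the corresponding component of $F$ has the same sign as that coordinate. The remaining component is within $1/4$ of $\pm1-\zeta_i(\theta)$, so it has strictly opposite signs at $\theta_0$ and $\theta_1$. These are the Poincaré–Miranda conditions. The linear homotopy from $F$ to a suitable signed permutation of the coordinates, centred at the centre of the box, has no zero on $\partial\Omega$. Hence $\deg(F,\Omega,0)=\pm1$.

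Finally, multiply all the times in the word $H$ by $\lambda\in[0,1]$, leaving $\Phi$ unchanged. Since the values of a word are diffeomorphisms, the resulting maps $F_\lambda$ all vanish exactly where $\Phi(b)=w$. We have $F_1=F$ and $F_0=\varepsilon^{-1}A^{-1}(w-\Phi)$. Therefore $w\notin\Phi(\partial\Omega)$ and $\deg(\Phi,\Omega,w)=\pm1$. ■

## 4. – Examples.

Throughout this section $r>1$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

EXAMPLE 1. – Let

$$f(t,x,u)=G(x)u+g(t,x,u)$$

satisfy $(f_1)$–$(f_3)$, the columns of $G$ being complete smooth fields. Suppose that for every compact $K$ and $\eta>0$ there is $\alpha\in L^1$ with $|g(t,x,u)|\le\alpha(t)+\eta|u|$ for $x\in K$. Then (6) holds with $\xi=0$, $v=e_i$, $Y=Ge_i$. *If the columns of $G$ are transitive, Theorem 1 applies*, even when $g$ is merely continuous in $x$.

For $g=0$ transitivity is also necessary, since trajectories stay in the orbits of the columns. Thus a driftless system with complete smooth fields is controllable if and only if it satisfies the conclusion of Theorem 1.

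Hypotheses (i)–(ii) are not available here. On constant states the operator $(x(0)-x_0,x(1)-w)$ does not depend on $u$. One may rewrite $x(1)$ as $x(0)+\int_0^1f\,dt$, as is done in [10]. But if $m<n$ and $g$ is independent of $u$, the restricted operator depends on $u\in E_n$ only through $\int_0^1u\,dt\in\mathbb R^m$. Its zero set is then empty or unbounded, whatever the basis. A concrete case is

$$\dot x=(\cos x_3,\sin x_3,0)\,u_1+(0,0,1)\,u_2+g(t,x),$$

with any Carathéodory drift such that $|g(t,x)|\le\alpha(t)(1+|x|)$, $\alpha\in L^1$.

For a Carnot group, with $g=0$ and $x_0$ the identity, the endpoint map satisfies $\mathcal E(\lambda u)=\delta_\lambda\mathcal E(u)$, where $\delta_\lambda$ are the dilations. Apply Theorem 1 with $M=1$ and $D$ a compact neighbourhood of the identity, and let $E=\operatorname{span}\{v_0,\dots,v_n\}$. Any $\tilde u$ and $w$ satisfy $\lambda\tilde u\in U_1$ and $\delta_\lambda w\in D$ for small $\lambda>0$. Hence $\mathcal E$ is onto on *every translate* of $E$. For $\tilde u=0$ this gives the dimension bound of [7]. ■

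EXAMPLE 2. – The drift may also generate available fields. Let $G$ be smooth and bounded with transitive columns, and consider

$$\dot y=G(y)z+g_1(t,y,z,u),\qquad\dot z=u+g_2(t,y,z,u),$$

where $z\in\mathbb R^m$ and the Carathéodory functions $g_i$ are bounded by an integrable function of $t$. The first case of Theorem 3 shows that the constant fields $(0,e_i)$ are available. The second case, with $\xi=(0,e_i)$, shows that the fields $(G(y)e_i,0)$ are available. Together they are transitive, so Theorem 1 applies.

In the same way, for $f=Ax+Bu+g$ with $|g|\le\alpha(t)$, all the constant fields $A^jBe_i$ are available. The classical bounded perturbations of linear systems satisfying Kalman's condition are therefore included. ■

EXAMPLE 3. – *Theorem 1 is sharp.* The system $\dot x=u$ shows that $n$ parameters are necessary when $D$ has interior points. We now show that $v_0$ cannot be omitted. Consider

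$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2,\qquad x(0)=x(1)=0,$$

which falls under Example 1. A control solves this problem exactly when

$$\int_0^1u\,dt=0,\qquad Q(u):=\int_0^1u_2(t)\int_0^tu_1(s)\,ds\,dt=0.$$

We claim that for every linear space $E$ of controls with $\dim E\le3$ there are arbitrarily small $\tilde u$ such that $\tilde u+E$ contains no solution.

This is clear if integration does not map $E$ onto $\mathbb R^2$. Otherwise its kernel in $E$ is $\mathbb Rv$, possibly with $v=0$. The finite sums

$$\tilde u(t)=\sum_{j\ge1}\lambda_j(\cos2\pi jt,\ \pm\sin2\pi jt),$$

with a common sign, have zero mean and satisfy $Q(\tilde u)=\pm\sum\lambda_j^2/(4\pi j)$. Choose the sign so that $\pm Q(v)\ge0$, and choose $\tilde u\ne0$ orthogonal to $v$ for the quadratic form $Q$. The elements of $\tilde u+E$ with zero mean are the controls $\tilde u+bv$, and

$$Q(\tilde u+bv)=Q(\tilde u)+b^2Q(v)\ne0.$$

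Since $\tilde u$ can be rescaled, the claim follows.

The argument uses only finitely many continuous linear equations and an open condition on $\tilde u$. So $\tilde u$ can also be found in the span of any Schauder basis of $C([0,1],\mathbb R^2)$. For this problem, therefore, the conclusion of [10, Theorem 1] fails for every basis and every $M>0$, whereas by Theorem 1 an affine space of the same dimension $d=3$ suffices. ■
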